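# Removing Selection Bias with Causal Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism shifts across contexts can reveal that data are subject to selection bias. We show that they also determine how to undo it. We allow an unknown causal graph, any number of hidden confounders, and a positive selection probability that depends arbitrarily on all observed variables. For variables with at most $m$ states, suppose that mechanisms shift independently among $6m$ generic versions each. Then the unlabeled set of biased distributions determines the unselected population in every context, up to one common reweighting of each root variable. It also determines the ancestor relation and which variables are confounded. Neither shift targets, retention rates nor unbiased samples are needed, and the number of versions is optimal up to a constant factor. When contexts come in pairs, $6md$ contexts suffice for $d$ variables, and the result extends to continuous variables. Without confounders, we give the exact nonparametric identified set and an algorithm with finite-sample guarantees.

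## 1 Introduction

Most datasets describe only the units that passed some filter. Biobanks contain volunteers, hospital records contain admitted patients, and single-cell screens contain cells that survived quality control. Such a filter can create an association, remove it, or reverse its sign. The usual corrections require a model of the filter, a restricted model of the population, or information about the excluded units. Graphical knowledge does not replace these: if selection depends directly on $Y$, no graph allows $P(Y\mid X)$ to be recovered from the selected distribution [1].

Nanavati, Vreeken and Kaltenpoth [2] recently showed that data from several contexts help to *diagnose* the problem. With a single latent variable, a shift in a hidden confounder changes the observed conditionals of its children, whereas a shift in a selector changes those of all its ancestors. Given a causal graph, their method uses this difference to label groups of variables as confounded or selected. This leaves the question that motivates the diagnosis: what would we have seen without selection?

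In this paper, we show that the shifts answer this question too. Changing the mechanism of a variable cannot change the population distribution of the variables that precede it. Selection destroys this invariance, and weighting by the inverse selection probability restores it. We prove that, up to reweighting the roots, no other weighting does so, under any ordering of the variables.

Our main result, Theorem 4.2, covers any number of confounders and shifting selectors, together with a fixed filter on all variables. It compares the truth with arbitrary competing models, which need not be generic, faithful or minimal. Theorem 4.4 reduces the number of contexts and treats continuous variables. Theorem 4.5 removes genericity in the unconfounded case and describes the remaining ambiguity exactly. Section 5 gives an efficient algorithm for that case. All proofs are in the appendix.

## 2 Related Work

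Graphical criteria describe when a quantity can be recovered from selected data [1, 3]. They need a graph that restricts what selection depends on. Other work restricts the distributions instead, using additive noise [4], truncated Gaussians [5], or families that permit extrapolation. The most general result of this kind known to us is that of Qiu et al. [6], who identify treatment effects under selection on arbitrary observed variables, for specified outcome families and without hidden confounding. Qiu et al. [7] recover the graph of an additive noise model under hard truncation.

Closest in spirit is the use of instruments or shadow variables for nonignorable nonresponse [8, 9]. There, a variable that does not directly affect selection identifies the selection probability under a completeness condition. That approach needs the instrument to be known and its distribution to be available without selection. We have only selected samples and do not know which variables a context acts on.

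For graph discovery, Luo et al. [10] and Hou et al. [11] use interventions with known targets under confounding and selection. Carey et al. [12] characterize the structures that arbitrary experiments can distinguish, and Dai et al. [13] treat selection that precedes intervention. These works identify graphs or equivalence classes rather than the unselected distribution. Some allow selection on hidden variables, which we do not.

Several of our ingredients are known. The invariance of upstream marginals was used for discovery by Tian and Pearl [14]. Independent and sparse shifts have been used to orient edges [15, 16, 17] and to detect confounding [18, 19]. That selection cancels from suitable ratios is the basis of case-control analysis [20]. Density ratios have been used to locate a shifted mechanism [21] and to test whether two perturbations interact [22]. Lemma A.2 adapts a dimension count of Sontag [23].

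## 3 Preliminaries

### 3.1 Problem Setting

As in [2], we consider a DAG $\mathcal G$ over observed variables $X=(X_1,\dots,X_d)$, hidden confounders $Z$ and selectors $S$. A confounder has no parents and at least one child. A selector has no children, and its parents are observed.

Each node $v$ has a set $\Theta_v$ of *versions* of its mechanism. For $v\in X\cup Z$, a version is a conditional density $p_v$ given the parents. For $v\in S$, it is a retention probability $s_v(x_{\mathrm{pa}_v})$. For finite state spaces we call these *tables*. We also allow a fixed retention probability $w_0(x)>0$ that depends on all of $x$ and is not drawn in $\mathcal G$.

A context $\theta\in\prod_v\Theta_v$ picks one version per node. Its population, selection function and observed distribution are

$$
P^\theta(x)=\int\prod_{v\in X\cup Z}p_v^{\theta_v}\,dz,\qquad
w^\theta=w_0\prod_{v\in S}s_v^{\theta_v},\qquad
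O^\theta\propto w^\theta P^\theta. \tag{1}
$$

The *districts* are the connected components of the graph on $X\cup Z$ that keeps only the edges out of $Z$. The integral in (1) splits over districts [24]:

$$
P^\theta=\prod_D f_D^{\theta_D},\qquad f_D^{\theta_D}(x)=\int\prod_{v\in D}p_v^{\theta_v}\,dz_D. \tag{2}
$$

The same holds for every initial segment of a topological order. Hence $P^\theta(x_i\mid x_{<i})$ depends only on the versions in the district of $X_i$.

A *root* is an observed variable without observed parents, and $R$ is the set of roots. A *root tilt* is a positive function of the form $h(x)=\prod_{r\in R}h_r(x_r)$.

**Problem Statement.** *From the observed distributions alone, without the graph, the shift targets or the retention rates, recover the population and the selection function of every context.*

### 3.2 Independent and Effective Shifts

**Assumption 1 (Independent Shifts).** Every combination of versions occurs. The data are the unlabeled set $\mathcal O=\{O^\theta:\theta\in\prod_v\Theta_v\}$.

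If contexts draw from finitely many versions independently across nodes, then almost surely every combination eventually occurs. We use no other consequence of independence, and shifts need not be sparse.

Any data can be explained by a constant population and a selection function that changes with every context. The next assumption excludes this. It plays the role of the requirement in [2] that each mechanism shifts with positive probability.

**Assumption 2 (Effective Shifts).** In every context and for every $j$, some change in the version of $X_j$ alone changes the joint population distribution of $X_j$ and its observed ancestors.

An *explanation* of $\mathcal O$ is any model of the form (1) that satisfies both assumptions and generates $\mathcal O$. Its graph, hidden state spaces, selectors and sets of versions are otherwise unrestricted.

## 4 Theory

### 4.1 What a Shift Reveals about the Population

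**Example 4.1.** Let $X\to Y$ be binary, with $X$ uniform, and write $q_x=P(Y=1\mid X=x)$. In contexts $0,1,2$, let $(q_0,q_1)$ equal $(\frac14,\frac12)$, $(\frac12,\frac14)$ and $(\frac12,\frac34)$. Order the cells $(x,y)$ as $00,01,10,11$, and let $w_0\propto(1,6,1,1)$. We observe

$$
O^0\propto(3,6,2,2),\qquad O^1\propto(2,12,3,1),\qquad O^2\propto(2,12,1,3).
$$

In context $0$, selection has reversed the sign of the effect of $X$ on $Y$.

The ratio $O^c/O^0$ is an unknown constant times $p^c(y\mid x)/p^0(y\mid x)$. Its average under the unselected mechanism $p^0(\cdot\mid x)$ must therefore be the same for both values of $x$. For $c=1,2$, this gives

$$
\tfrac23+\tfrac43q_0=\tfrac32-q_1,\qquad \tfrac23+\tfrac43q_0=\tfrac12+q_1 .
$$

The unique solution is $(q_0,q_1)=(\frac14,\frac12)$, the true mechanism of context $0$.

The example uses the graph, the shift targets and the absence of confounding. Our main result needs none of these.

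### 4.2 Identifying the Unselected Population

**Theorem 4.2 (Mechanism Shifts Undo Selection).** *Let each observed variable have between $2$ and $m$ states, each confounder a finite number of at least two states, and each selector at least two parents. Let every node have a finite number of at least $6m$ versions, except that a confounder may instead have a single version.*

*For Lebesgue-almost all tables and every $w_0>0$, the true model is an explanation of $\mathcal O$, and every explanation $(\mathcal G',P',w')$ has the following properties.*

1. *There is a single root tilt $h$ such that, whenever its context $\theta'$ produces the observed distribution $O^\theta$,*
$$
P'^{\,\theta'}\propto h\,P^\theta\qquad\text{and}\qquad w'^{\,\theta'}\propto w^\theta/h .
$$
2. *Every ancestor relation among observed variables in $\mathcal G$ holds in $\mathcal G'$.*
3. *Observed variables that share a district in $\mathcal G$ share a district in $\mathcal G'$.*

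The bound $6m$ does not depend on the number of variables, the graph or the sizes of the hidden state spaces, although $w_0$ alone can have $m^d$ free parameters. The null set does not depend on $w_0$, so the filter may be chosen adversarially.

**Corollary 4.3 (Identified Quantities).** *In this setting, $\mathcal O$ determines $P^\theta(x\mid x_R)$ in every context, the non-root variables on which $w^\theta$ depends, the ancestor relation on $X$, and the partition of $X$ into districts. If the univariate population marginals of the roots are known in one context, then $P^\theta$, and $w^\theta$ up to scale, are determined in all contexts.*

Given these root marginals, any quantity that is identifiable from the unselected contexts is thus identifiable from the selected ones. The corollary also separates confounding from selection when the children of a confounder form an ancestrally closed set. The coverage criterion of [2] cannot distinguish these two cases.

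Root tilts cannot be removed from the statement. If $X_r$ has no parents at all, we may multiply its versions by any $h_r$, renormalize them, and replace $w_0$ by a multiple of $w_0/h_r$. This leaves $\mathcal O$ unchanged. The condition on selectors is also needed: an isolated variable and a shifting selector on that variable alone can exchange roles. Fixed selection on single variables is allowed, as part of $w_0$.

### 4.3 Few Contexts and Continuous Variables

Assumption 1 involves exponentially many contexts, but the core of the proof needs only a few. Suppose that contexts come in independent pairs, for instance a site before and after a change. The first context draws all its mechanisms independently. The second redraws those in an unknown set $T$, chosen independently of the mechanisms. Selection is given by $w_0$ alone.

Fix a weight $u(x)>0$ and an ordering of $X$. We call a pair a *$j$-witness* if its two observed distributions, multiplied by $u$ and normalized, agree on the first $j-1$ variables and differ on the first $j$.

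**Theorem 4.4 (Paired Contexts).** *Allow any number of hidden confounders.*

1. *Let the state spaces be as in Theorem 4.2, and let tables be drawn from densities. Almost surely, the following holds for all $w_0$, $u$ and orderings. If every $j$ has at least $3m$ witnesses, then the ordering is topological for $\mathcal G$ and $uw_0$ is a root tilt.*
2. *Let each variable in $X\cup Z$ take values in a compact metric space with at least two points and a reference probability measure of full support. Draw its mechanism as $e^g/\int e^g$, normalized for each parent value, where $g$ is Gaussian with full support in the continuous functions of the variable and its parents. Let $w_0$ and $u$ be measurable and bounded away from $0$ and $\infty$. If for every $j$ a pair is a $j$-witness with positive probability, then the ordering is topological and $uw_0$ is almost everywhere a root tilt.*

*In both cases, for $u=1/w_0$ and any topological ordering, a pair with $T=\{X_j\}$ is almost surely a $j$-witness.*

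So $3m$ single-target pairs per variable, or $6md$ contexts in total, identify the populations up to a root tilt. Further pairs with arbitrary targets do no harm.

### 4.4 The Exact Identified Set without Confounders

We now let $Z=S=\emptyset$ and keep $w_0$ unknown. Each $X_i$ takes values in a separable metric space with a $\sigma$-finite measure of full support. All mechanisms and selection functions in this subsection are positive and continuous. Graphs have no idle edges, meaning that for each edge $X_j\to X_k$ some version of $X_k$ depends on $x_j$.

We call $\Theta_i$ *complete* if, for every parent value $a$, the only continuous $g$ that is integrable with $\int g(x_i)p(x_i\mid a)\,dx_i=0$ for all $p\in\Theta_i$ is $g=0$. Define

$$
\mathcal H_i=\Big\{h(x_i,a)>0\text{ continuous}:\ \int h(x_i,a)\,p(x_i\mid a)\,dx_i\text{ is finite and constant in }a,\text{ for all }p\in\Theta_i\Big\}.
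$$

**Theorem 4.5 (Exact Identified Set).** *Let each $\Theta_i$ be complete, and compact under pointwise convergence. Consider any other model with $Z=S=\emptyset$ that generates $\mathcal O$ under Assumption 1. Then its graph is $\mathcal G$, and there are $h_i\in\mathcal H_i$ such that its versions and selection function are*

$$
p_i'=\frac{h_i\,p_i}{\int h_i\,p_i\,dx_i}\quad(p_i\in\Theta_i),\qquad w_0'\propto\frac{w_0}{\prod_i h_i}.
$$

*Conversely, every choice of $h_i\in\mathcal H_i$ with $w_0/\prod_ih_i$ bounded gives a model that generates $\mathcal O$.*

This is a converse to the observation in [2] that selection makes shifts dependent: the theorem lists all reweightings that make them independent again. It requires neither genericity nor faithfulness. Compactness cannot simply be dropped, since allowing all positive tables on a complete DAG yields all positive distributions, whatever the order.

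**Proposition 4.6 (The Remaining Ambiguity).** *Let $X_i$ be a non-root variable.*

1. *Suppose it has $m\ge2$ states, $n\ge2$ parent configurations and $K$ versions. If $K\ge\frac{mn-1}{n-1}$, then for almost all tables $\Theta_i$ is complete and $\mathcal H_i$ contains only constants. Otherwise $\mathcal H_i$ contains nonconstant functions arbitrarily close to $1$, for all tables.*
2. *Suppose $X_i=f(a)+\mu+N$ with fixed Gaussian noise $N$, where $\mu$ ranges over a compact set with nonempty interior. Then $\Theta_i$ is complete and every $h\in\mathcal H_i$ is a function of $x_i-f(a)$. Hence Theorem 4.5 identifies $f$ up to an additive constant.*
3. *Suppose $X_i=b^\top a+\mu+N$, where $(b,\mu)$ ranges over a compact set with nonempty interior. Then $\Theta_i$ is complete and $\mathcal H_i$ contains only constants.*

For $n\ge m$, the threshold in part 1 is exactly $m+1$ versions. Since Assumption 2 survives small perturbations of finitely many tables, Theorem 4.2 fails if $6m$ is replaced by $m$. The Gaussian-noise mechanisms simulated in [2] have the form in part 2.

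## 5 The UNSEL Algorithm

We now give an efficient procedure for finite state spaces with $Z=S=\emptyset$. There is a reference context $0$ with positive tables, and every other context differs from it in one unknown mechanism. Each variable is the target of between $1$ and $L$ contexts. The *family* of a variable consists of it and its parents, and has size at most $k$. Here $w_0$ may have zeros.

If context $c$ targets $X_i$, then $O^c=\rho_cO^0$ with $\rho_c=\lambda_c\,p_i^c/p_i^0$ for a constant $\lambda_c$. The ratio $\rho_c$ depends only on the family of $X_i$, whatever $w_0$ is. The table $p=p_i^0$ and the constants $\lambda_c$ solve the linear system

$$
\sum_{x_i}\rho_c(x_i,a)\,p(x_i\mid a)-\lambda_c=0,\qquad \sum_{x_i}p(x_i\mid a)=1, \tag{3}
$$

where $a$ ranges over parent values and $c$ over the contexts that target $X_i$.

> **Algorithm 1: UNSEL**
>
> **Input:** empirical distributions $\hat O^c$, family size bound $k$, margin $\gamma$.
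>
> 1. For each $c\ne0$ and each set $F$ of at most $k$ variables, compute the score $\sum_{x_F}\hat O^c(x_F)^2/\hat O^0(x_F)$.
> 2. Let $F_c$ be a smallest set whose score is within $\gamma^3/4$ of the largest. Put $\hat\rho_c=\hat O^c(x_{F_c})/\hat O^0(x_{F_c})$.
> 3. Among the distinct sets $F_c$, find a variable that lies in exactly one. Declare that set its family, delete the set, and repeat.
> 4. For each non-root variable, solve (3) by least squares, with $\hat\rho_c$ in place of $\rho_c$.

**Theorem 5.1 (Finite Samples).** *Let $\gamma,\varepsilon,\delta\in(0,1)$, and suppose that:*

- *every cell of every marginal of $O^0$ on at most $2k$ variables has probability at least $\gamma$;*
- *for each $c\neq0$ and each member of its target's family, some change in that variable alone changes $\rho_c$ by at least $\gamma$;*
- *for each non-root variable, the matrix of (3) has full column rank and smallest singular value at least $\gamma$.*

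*Then $n=O\big(kL\gamma^{-10}\varepsilon^{-2}\log\frac{2dL}{\gamma\delta}\big)$ samples per context suffice for UNSEL to return, with probability at least $1-\delta$, the graph $\mathcal G$ and every non-root table $p_i^0$ to entrywise error $\varepsilon$. Its running time is polynomial in $n$, $L$ and $d^k$.*

The rank condition is a quantitative form of the condition that $\mathcal H_i$ contains only constants. The bound involves neither the retention rate nor the complexity of $w_0$, which is never estimated.

## 6 Discussion & Conclusion

We showed that independent mechanism shifts suffice to remove selection bias, up to reweighting the roots, even when the graph is unknown, selection acts on every variable and hidden confounders are present. Variation across contexts takes the place of the external data or distributional restrictions that earlier corrections need.

**Limitations.** Selection must act after the shifts and depend only on observed variables. Some restriction of the latter kind is unavoidable, since a hidden type of unit that is never retained can have any distribution. With confounders, our results concern identifiability and give no efficient estimator. We also do not determine which tilts of confounded roots are attained by some explanation. Shifting selectors are covered only by Theorem 4.2. This work is theoretical, and we have not evaluated UNSEL empirically.

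## A Proofs

In the finite case, we regard the elements of $\Theta_v$ as *labels*, each carrying its own table. We use standard facts about semialgebraic sets [25]. Sets defined by first-order polynomial conditions are semialgebraic. Projections do not increase dimension. A set whose image under a projection has dimension at most $r$, and whose fibers have dimension at most $s$, has dimension at most $r+s$. A set of less than full dimension is null.

### A.1 Factorizations of the Observed Family

A *block* is a district or a single selector. By (1) and (2), $O^\theta$ is proportional to $w_0$ times one factor per block. The first lemma shows that no other factorization can split a block.

**Lemma A.1.** *For almost all tables and every $w_0>0$, the map $\theta\mapsto O^\theta$ is injective, and the following holds. Suppose $\mathcal O$ consists of the normalizations of products $\varphi_a\psi_b$, where $(a,b)$ ranges over a product set. Let $\theta(a,b)$ be the corresponding true context. Then for each block $B$, the labels $\theta_B(a,b)$ depend on $a$ alone or on $b$ alone.*

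*Proof.* We first show that, for almost all tables,

$$
O^{\theta^1}O^{\theta^2}\propto O^{\theta^3}O^{\theta^4}
\quad\Longrightarrow\quad
\{\theta_B^1,\theta_B^2\}=\{\theta_B^3,\theta_B^4\}\text{ as multisets, for every block }B. \tag{4}
$$

Put $F^\theta=P^\theta\prod_{v\in S}s_v^{\theta_v}$. The factor $w_0$ cancels from the left side of (4), which becomes a system of polynomial equations in the tables. There are finitely many quadruples of contexts. For each one that violates the right side, it therefore suffices to find one choice of tables, possibly with zeros, that violates the equations.

Name two states of each variable $\pm1$. Unless stated otherwise, every version of a variable is uniform on $\pm1$ and ignores its parents, and every selector is constant.

*Case 1: the multisets differ at a single node $v$.* We can arrange $F^\theta\propto1+tx_k$ on $\{\pm1\}^d$, with $t$ chosen separately for each label of $v$:

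- if $v=X_k$, give it mean $t$;
- if $v$ is a confounder, give it mean $t$ and let a child $X_k$ copy it;
- if $v$ is a selector with parent $X_k$, take $s_v=(1+tx_k)/2$.

Some label of $v$ has different multiplicities on the two sides. Give it $t=\frac12$, and give the other labels $t=0$. The two products are then different powers of $1+x_k/2$, up to scale.

*Case 2: the multisets agree at every node but not on a block $B$.* Then $B$ contains distinct nodes $u$ and $v$ with

$$
\theta_u^1=\theta_u^3\ne\theta_u^2=\theta_u^4,\qquad \theta_v^1=\theta_v^4\ne\theta_v^2=\theta_v^3 .
$$

So $B$ is a district. Join $u$ to $v$ by a path that alternates between confounders and their children. Let each observed node on the path be the product of its neighbors on the path. If the endpoint $u$ is hidden, give it mean $t_u$. If it is observed, multiply it by an independent sign of mean $t_u$. Treat $v$ in the same way.

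The product $\chi$ of all observed nodes on the path has mean $t_ut_v$. The product over a nonempty proper subset of them contains some interior confounder exactly once, and so has mean zero. Hence $F^\theta\propto1+t_ut_v\chi$. Give the labels $\theta^1_u$ and $\theta^1_v$ the value $\frac12$, and the other labels of $u$ and $v$ the value $0$. Then $F^{\theta^1}$ is nonconstant on $\{\pm1\}^d$, while the other three are constant. This proves (4).

Taking $\theta^2=\theta^4$ gives injectivity. For the last claim, (4) gives

$$
\{\theta_B(a,b),\theta_B(a',b')\}=\{\theta_B(a,b'),\theta_B(a',b)\}.
$$

If $\theta_B$ does not depend on $b$ alone, choose $a,a',b$ with $\theta_B(a,b)\ne\theta_B(a',b)$. The identity forces $\theta_B(a,\cdot)$ and $\theta_B(a',\cdot)$ to be constant. For any $a''$, the value $\theta_B(a'',b)$ differs from one of these two constants, so $\theta_B(a'',\cdot)$ is constant by the same argument. ∎

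### A.2 Removing One Variable at a Time

We work with a slightly larger class of models. A *system* is a finite-state model as in Section 3, with at least two parents per selector, in which some observed variables may be *frozen*. A frozen variable has no parents, is uniform and never shifts. We fix arbitrary positive priors for the confounders that have a single version. Let $U$ be the set of all nodes other than these confounders and the frozen variables. For tables $\vartheta=(\vartheta_v)_{v\in U}$, let $F^\vartheta$ be the population times the product of the selector tables.

Consider a system on $X_1,\dots,X_j$, where $j\ge2$ and the numbering need not be topological. Write $y=x_{<j}$. For $h>0$, put

$$
\Phi^\vartheta(y)=\sum_{x_j}h(y,x_j)\,F^\vartheta(y,x_j).
$$

A node $v\in U$ is *silent* on a set $Y$ of configurations if, for all positive tables, changing $\vartheta_v$ alone only rescales the vector $(\Phi^\vartheta(y))_{y\in Y}$. By continuity, the resulting $2\times2$ minors then also vanish for tables with zeros.

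A sequence of pairs $(\theta^t,\tilde\theta^t)$ of label vectors on $U$ is *fresh* if $\theta^t\ne\tilde\theta^t$ and no label of $\theta^t$ occurs in an earlier pair.

**Lemma A.2.** *For almost all tables, the following holds for every $h>0$. If $\Phi^{\theta^t}\propto\Phi^{\tilde\theta^t}$ along a fresh sequence of length $3m$, then every set $Y$ of at most three configurations has a silent node.*

*Proof.* There are finitely many sequences and sets $Y$, so fix one of each. Let $N$ be the dimension of the space of tables of all labels on $U$. On $Y$, only the restriction $\eta$ of $h$ to the points $(y,x_j)$ with $y\in Y$ matters, and we normalize it to sum to one. The set of $\eta$ for which no node is silent on $Y$ is semialgebraic of dimension at most $3m-1$.

Fix such an $\eta$. Reveal first the tables of labels that occur in no $\theta^t$, then those of $\theta^1$, then those of $\theta^2$, and so on. Let $T\neq\emptyset$ be the set of nodes at which $\theta^t$ and $\tilde\theta^t$ differ. By freshness, the tables $\tilde\vartheta_T$ of $\tilde\theta_T^t$ are revealed before step $t$. The $t$-th condition thus reads

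$$
\Phi^{(\vartheta_T,\vartheta_{U\setminus T})}\propto\Phi^{(\tilde\vartheta_T,\vartheta_{U\setminus T})}\quad\text{on }Y,
$$

where $\vartheta$ denotes the tables revealed at step $t$. These polynomial equations cannot hold for all $\vartheta$, since every node of $T$ would then be silent. So each step loses at least one dimension, whatever was revealed before. The tables that satisfy all conditions therefore form a set of dimension at most $N-3m$.

Letting $\eta$ vary and projecting it out, the exceptional tables form a set of dimension at most $N-1$. ∎

By Fubini's theorem, the exceptional set remains null when the fixed priors are counted among the tables.

**Lemma A.3.** *Suppose that every set of at most three configurations has a silent node. Then $X_j$ is not frozen and has no children, and $h(y,x_j)=\beta(y)h_j(x_j)$. If $X_j$ has an observed parent or shares a confounder with another observed variable, then $h_j$ is constant.*

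*Proof.* Take any $y,y'$, and choose $\bar y$ that differs from $y$ in every coordinate. Let $v$ be silent on $\{y,\bar y,y'\}$. Unless stated otherwise, variables in $U$ are uniform and ignore their parents, and selectors are constant.

*Step 1: $v$ is $X_j$ or a confounder whose only child is $X_j$.* In every other case, we can change $\Phi(y)/\Phi(\bar y)$ through $\vartheta_v$:

- If $v=X_k$ with $k<j$, change the odds of $y_k$ against $\bar y_k$.
- If $v$ is a confounder with a child $X_k$, $k<j$, let $X_k=y_k$ in the first state of $v$ and $X_k=\bar y_k$ otherwise. Then change the probability of that state.
- If $v$ is a selector, it has a parent $X_k$ with $k<j$. Change its relative weight on $y_k$ and $\bar y_k$.

In particular, $X_j$ is not frozen. Moreover, by changing $\vartheta_v$ alone we can switch between any two rules for generating $X_j$ from its parents other than $v$. If $v$ is a confounder, we do this by letting two of its states select the two rules, and moving its prior from one point mass to the other.

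*Step 2: $h$ factorizes.* Switch between the constant rules $X_j=s$ and $X_j=s'$. Silence gives

$$
h(y,s)\,h(y',s')=h(y,s')\,h(y',s).
$$

Since $y,y',s,s'$ are arbitrary, $h=\beta h_j$.

*Step 3: $X_j$ has no children.* A child would be an observed variable $X_k$, or a selector with a second parent $X_k$, where $k<j$. In either case it lies in $U$. Give it a positive table $g(x_j,x_k)$ such that $g(s,y_k)/g(s,\bar y_k)\ne g(s',y_k)/g(s',\bar y_k)$. The switch of Step 2 now changes $\Phi(y)/\Phi(\bar y)$, a contradiction.

*Step 4: $h_j$ is constant in the stated cases.* Suppose $X_k$ is a parent of $X_j$. Switch from the constant rule $X_j=s$ to the rule that outputs $s$ if $x_k=y_k$ and $s'$ otherwise. This keeps $\Phi(y)>0$ fixed and multiplies $\Phi(\bar y)>0$ by $h_j(s')/h_j(s)$. The factor must therefore be one.

Suppose instead that $X_j$ and $X_k$ share a confounder. By Step 1, this confounder is not $v$. Let $X_k=y_k$ in its first state and $X_k=\bar y_k$ otherwise. Switch from $X_j=s$ to the rule that outputs $s$ in that first state and $s'$ otherwise. The same computation applies. ∎

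**Lemma A.4.** *For almost all tables of a system on $X_1,\dots,X_d$, the following holds for every $h>0$. Let $Q^\theta\propto hF^\theta$. Suppose that for each $j$ there is a fresh sequence of $3m$ pairs whose distributions $Q$ agree on $X_{<j}$ and differ on $X_{\le j}$.*

*Then there are no selectors and no frozen variables, the order $1,\dots,d$ is topological, and $h$ is a root tilt. Moreover, $Q^\theta(x_j\mid x_{<j})$ depends only on the labels in the district of $X_j$.*

*Proof.* Exclude the null sets of Lemma A.2 for the finitely many subsystems that can arise below. We proceed downwards from $j=d$, with the following hypothesis. The variables $X_d,\dots,X_{j+1}$ have been removed in turn, each being childless at its removal. Confounders left without children have been dropped. For the remaining system, with function $F_j$,

$$
Q^\theta(x_{\le j})\propto h^{(j)}(x_{\le j})\,F_j^\theta(x_{\le j}), \tag{5}
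$$

where $h^{(j)}>0$ does not depend on $\theta$, and $h^{(d)}=h$.

Let $j\ge2$. The members of each pair for $j$ have different marginals on $X_{\le j}$, so by (5) they differ at a remaining node. The sequence therefore stays fresh when restricted to the remaining system. Agreement on $X_{<j}$ is the proportionality required in Lemma A.2. Lemma A.3 then shows that $X_j$ is childless and not frozen, and that $h^{(j)}=h^{(j-1)}h_j$.

If $h_j$ is constant, summing (5) over $x_j$ removes the table of $X_j$. Otherwise, $X_j$ has no observed parents and its confounders have no other remaining children, so $F_j^\theta=F_{j-1}^\theta P^\theta(x_j)$. In both cases (5) holds for $j-1$.

At $j=1$, no selector has lost a parent. Since a selector has two parents, there are none. The pairs for $j=1$ show that $X_1$ is not frozen. Every variable was childless at its removal, so the order is topological. With $h_1=h^{(1)}$ we have $h=\prod_jh_j$, and $h_j$ is constant for non-roots.

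Finally, $Q^\theta(x_j\mid x_{<j})$ equals $P^\theta(x_j\mid x_{<j})$ if $h_j$ is constant, and is proportional to $h_j(x_j)P^\theta(x_j\mid x_{<j})$ otherwise. The last claim follows from the remark after (2). ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.3

If two contexts differ only in the label of $X_j$, the difference between their marginals of $X_j$ is a nonzero polynomial in the tables. So the true model satisfies Assumption 2 for almost all tables. We also exclude the null set of Lemma A.1, and those of Lemma A.4 for all orderings of the finitely many systems constructed below. None of these sets depends on $w_0$.

*Part 1.* Take any explanation and write its contexts as $(a,b)$, where $b$ lists the versions of its selectors and $a$ lists the rest. Its observed distributions are proportional to $P'^{\,a}w'^{\,b}$. By Lemma A.1, the labels of each true block depend on $a$ alone or on $b$ alone. Call the block *active* in the first case. Since $(a,b)\mapsto\theta$ is onto, the active labels run through all combinations as $a$ varies.

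Form a system from the true model by deleting the inactive selectors and the confounders of inactive districts, and freezing the observed variables of inactive districts. Its function $F^\theta$ is proportional to the product of the active block factors. Fix one $b$, and absorb $w_0/w'^{\,b}$ and the inactive block factors into a positive function $h$. Then

$$
P'^{\,a}\propto hF^{\theta(a)}\quad\text{for all }a,
$$

where $\theta(a)$ denotes the active labels.

Number the observed variables in any topological order of $\mathcal G'$. Changing the explanation's version of $X_j$ leaves its population marginal on $X_{<j}$ unchanged. By Assumption 2, some such change alters the marginal on $X_{\le j}$. Hence every label vector of the system has a partner of the kind required in Lemma A.4.

We now choose the pairs greedily. Let $\theta^t$ consist of labels not used so far, and let $\tilde\theta^t$ be a partner. Each pair uses at most two labels per node, so $6m$ labels suffice for a fresh sequence of length $3m$.

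By Lemma A.4, the system has no selectors and no frozen variables. So all districts are active, no selector is active, and $F^\theta=P^\theta$. The lemma also shows that $h$ is a root tilt. Thus $P'^{\,a}\propto hP^{\theta(a,b)}$ for all $(a,b)$, and dividing $O^{\theta(a,b)}$ by this gives $w'^{\,b}\propto w^{\theta(a,b)}/h$.

*Part 2.* We have shown that every topological order of the observed variables in $\mathcal G'$ is topological in $\mathcal G$. If $X_i$ is not an ancestor of $X_k$ in $\mathcal G'$, some such order places $X_k$ before $X_i$. So $X_i$ is not an ancestor of $X_k$ in $\mathcal G$ either.

*Part 3.* Suppose that $X_i$ and $X_k$ lie in a true district $D$, and that a district $D'$ of $\mathcal G'$ contains $X_i$ but not $X_k$. Now let $a$ list the explanation's versions in $D'$, and let $b$ list all the others. By (2) and Lemma A.1, $\theta_D$ depends on $a$ alone or on $b$ alone.

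The conditional $P'(x_i\mid x_{<i})$ is a function of $a$, and $P'(x_k\mid x_{<k})$ is a function of $b$. Both are nonconstant by Assumption 2. By Lemma A.4, both are also functions of $\theta_D$. This is a contradiction. ∎

*Corollary 4.3.* A root tilt changes neither $P^\theta(x\mid x_R)$ nor whether $w^\theta$ depends on a given non-root variable. The true model is an explanation, so its ancestor relation is the smallest, and its district partition the finest, among all explanations.

Suppose now that $Q\propto P\prod_rh_r$ has the same univariate root marginals as $P$. Then

$$
\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|Q)=\sum_r\big(\mathbb E_Q\log h_r-\mathbb E_P\log h_r\big)=0,
$$

so $h$ is constant. The same $h$ applies in all contexts. ∎

### A.4 Proof of Theorem 4.4

*Part 1.* Different pairs have disjoint labels, so any $3m$ witnesses for $j$ form a fresh sequence. Apply Lemma A.4 with $h=uw_0$.

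*Part 2.* We use the following fact. Let $\Psi$ be a continuous function on a separable Banach space that is analytic along finite-dimensional affine subspaces. If $\Psi$ vanishes with positive probability under a Gaussian measure of full support, then $\Psi\equiv0$.

To see this, take an orthonormal basis $e_1,e_2,\dots$ of the Cameron–Martin space. Its span is dense, and the first $n$ coordinates of the centered Gaussian are standard normal and independent of the remainder [26]. A nonzero analytic function on $\mathbb R^n$ has a null zero set. Hence, for almost every $g$ with $\Psi(g)=0$, the function $\Psi$ vanishes on $g+\operatorname{span}(e_1,\dots,e_n)$ for all $n$. Continuity gives $\Psi\equiv0$.

We now repeat the induction of Lemma A.4 with $h=uw_0$. It suffices to derive the conclusion of Lemma A.3, almost everywhere, at each step $j\ge2$.

Some target set $T$ yields $j$-witnesses with positive probability. By (5), it contains a node $v$ of the remaining system. For a Borel set $A$ of values of $X_{<j}$, let

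$$
M_A(\theta)=\int_A\int h^{(j)}F_j^\theta\,dx_j\,dy .
$$

For all $A$ and $B$, the function $M_A(\theta)M_B(\tilde\theta)-M_B(\theta)M_A(\tilde\theta)$ is continuous and analytic in the Gaussian inputs, and it vanishes on witnesses. It therefore vanishes identically. In particular, it vanishes for all positive continuous mechanisms when $\theta$ and $\tilde\theta$ differ only at $v$.

This identity extends to bounded measurable mechanisms by dominated convergence. Indeed, such a mechanism is the almost everywhere limit of uniformly bounded positive continuous functions $g_n$. Put $N_n=\int g_n\,dx_v$, a continuous function of the parents. Then $1+(g_n-N_n)/\max(1,N_n)$ is a uniformly bounded sequence of positive continuous mechanisms with the same limit.

Partition each state space into finitely many cells of positive measure, at least two, and consider mechanisms that are constant on cells. This gives a finite system in which $h^{(j)}$ is replaced by its cell averages $\bar h$, and $v$ is silent on all configurations. By Lemma A.3, $X_j$ has no children and

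$$
\bar h(y,s)\,\bar h(y',s')=\bar h(y,s')\,\bar h(y',s).
$$

In the cases listed there, also $\bar h(y,s)=\bar h(y,s')$. Along refining partitions that generate the Borel sets up to null sets, $\bar h\to h^{(j)}$ almost everywhere by martingale convergence. The identities pass to the limit, which gives the required factorization, with factors bounded away from $0$ and $\infty$.

*The converse.* For $u=1/w_0$, the reweighted distributions are the populations. In a topological order, redrawing $X_j$ leaves the marginal on $X_{<j}$ unchanged. The change in the marginal of $X_j$ is a nonzero polynomial or analytic function of the draws, so it is almost surely nonzero. ∎

### A.5 Proof of Theorem 4.5

Put $h=w_0/w_0'$. The populations $P$ of the true model correspond one-to-one to the populations $Q\propto hP$ of the other model, and we refer to either as a context. By continuity, the proportionality holds at every point. In both models, a population determines its versions by successive integration. We need two observations.

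*(F) Maximizers form product sets.* A *contrast* is a finite linear combination of functionals $f\mapsto\log f(x)-\log f(x')$. Contrasts add over products and ignore scaling, so $\ell(Q)=\ell(h)+\sum_i\ell(p_i)$. By compactness, $\ell(Q)$ attains its maximum over contexts. In either model, the maximizers form a product of sets of versions, and $\ell$ is constant on each of these sets. The true sets remain compact, so we can go on to maximize a second contrast among the maximizers.

*(E) Every edge has a varying ratio.* If $X_j\to X_k$ in $\mathcal G$, there are parent values $a,a'$, differing only in $x_j$, such that $p_k(\cdot\mid a')/p_k(\cdot\mid a)$ is not the same function for all versions. Indeed, if this ratio were a common function $g$, then $\int(g-1)\,p_k(\cdot\mid a)=0$ for all versions, and completeness would give $g=1$. If that held for all such $a,a'$, the edge would be idle.

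We show by induction on $d$, for any positive continuous $h$ relating the two families as above, that $h\propto\prod_ih_i$ with $h_i\in\mathcal H_i$ and $p_i'\propto h_ip_i$. The case $d=0$ is trivial. Let $X_j$ be a sink of the other model, and write $Q=Q_-\,p_j'$, where $Q_-$ is the marginal on $x_{-j}$. The pairs $(Q_-,p'_j)$ range over a product set.

*Step 1: $p_j'$ depends only on $x_j$ and the true parents of $X_j$.* Let $k\ne j$ be such that $X_k$ is not a true parent of $X_j$. Fix all coordinates except $(x_j,x_k)$, and fix values $s,s'$ of $x_j$ and $t,t'$ of $x_k$. Consider the contrasts

$$
\ell(f)=\log\frac{f(s,t)}{f(s,t')},\qquad I(f)=\log\frac{f(s,t)}{f(s,t')}-\log\frac{f(s',t)}{f(s',t')}.
$$

Maximize first $I$ and then $\ell$. Both vanish on every $p_j$, so the resulting product set contains all true versions of $X_j$. By (F) applied to the other model, $Q_-(t)/Q_-(t')$ is a constant $\kappa$ on this set.

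Fix versions $(p_i)_{i\ne j}$ from the set, and put $g=h\prod_{i\ne j}p_i$. With $a$ the fixed value of the true parents,

$$
\int\big[g(x_j,t)-\kappa\,g(x_j,t')\big]\,p_j(x_j\mid a)\,dx_j=0\quad\text{for all }p_j\in\Theta_j .
$$

Both terms are integrable because $Q_-$ is finite. Completeness gives $g(\cdot,t)=\kappa g(\cdot,t')$, so the maximum of $I$ is zero. Exchanging $s$ and $s'$ shows that its minimum is zero as well. Hence $I(p_j')=I(Q)=0$ in all contexts. So $p'_j(s\mid t)/p'_j(s\mid t')$ does not depend on $s$, and by normalization it equals one.

*Step 2: $X_j$ is a sink of $\mathcal G$.* Let $E$ be the set of proper descendants of $X_j$ in $\mathcal G$. By Step 1, $p_j'$ does not involve $x_E$. As a function of $x_E$, the conditional $P(x_E\mid x_{-E})=\prod_{i\in E}p_i$ is therefore proportional to $Q_-/h$. So $Q_-$ determines the true versions on $E$.

Let $\ell(f)=\log f(x)-\log f(x')$, where $x$ and $x'$ differ only in coordinate $j$. Since $\ell(Q_-)=0$, every marginal $Q_-$ occurs among the maximizers of $\ell$. Hence so does every version of every $X_k\in E$. By (F), $\ell(p_k)$ is the same for all $p_k\in\Theta_k$. If $X_k$ were a child of $X_j$, this would contradict (E).

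*Step 3: removing $X_j$.* Since $X_j$ is a sink in both models,

$$
p_j'=\frac{h\,p_j}{m_{p_j}},\qquad Q_-\propto m_{p_j}P_-,\qquad\text{where } m_{p}(x_{-j})=\int h\,p\,dx_j .
$$

In particular, $p_j$ and $p_j'$ determine each other. For a contrast $\ell$ on $x_{-j}$, maximize $\ell(Q_-)$ over the contexts with a given $p_j$. In the other model, this fixes $p_j'$ and leaves $Q_-$ free, so the maximum does not depend on $p_j$. In the true model, the maximum equals $\ell(m_{p_j})+\max\ell(P_-)$. Hence $\ell(m_p)$ does not depend on $p$, and all the functions $m_p$ are proportional.

Fix a version $p^0\in\Theta_j$, with counterpart $p'^{\,0}$, and put $h_j=p'^{\,0}/p^0=h/m_{p^0}$. By Step 1, this is a continuous function of $x_j$ and its true parents. Also $\int h_jp\,dx_j=m_p/m_{p^0}$ is constant, so $h_j\in\mathcal H_j$ and $p_j'\propto h_jp_j$. The marginals satisfy $Q_-\propto m_{p^0}P_-$, where $m_{p^0}=h/h_j$ is positive and continuous. The induction hypothesis completes the factorization.

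*The graphs agree.* Each $p_k'$ involves only true parents, so the other graph is contained in $\mathcal G$. Suppose it lacks a true edge $X_j\to X_k$. Then for all $a,a'$ that differ only in $x_j$, we have $p_k(\cdot\mid a')/p_k(\cdot\mid a)=h_k(\cdot,a)/h_k(\cdot,a')$ for every version. This contradicts (E).

For the converse, the normalizers $\int h_ip_i\,dx_i$ do not depend on $x$, so $w_0'\prod_ip_i'\propto w_0\prod_ip_i$. ∎

### A.6 Proof of Proposition 4.6

*Part 1.* Membership in $\mathcal H_i$ imposes $K(n-1)$ homogeneous linear equations on $mn$ unknowns. If $K(n-1)<mn-1$, there is a nonconstant solution $g$, and $1+\epsilon g\in\mathcal H_i$ for small $\epsilon$.

Otherwise $K>m$. For each $a$, consider the $K\times m$ matrix whose rows are the versions $p(\cdot\mid a)$. Generically it has full column rank, which is completeness. Its column space contains the all-ones vector $\mathbf 1$. Modulo $\mathbf 1$, these $n$ column spaces are independently generic subspaces of codimension $K-m$ in $\mathbb R^{K-1}$. They intersect trivially because $n(K-m)\ge K-1$. For $h\in\mathcal H_i$, the vector of the $K$ integrals lies in every column space, so it equals $\alpha\mathbf 1$ for some $\alpha$. Full column rank then gives $h\equiv\alpha$.

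*Part 2.* A Gaussian location family whose means fill an interval is complete, by uniqueness of Laplace transforms. For $h\in\mathcal H_i$, the function $h(\,\cdot+f(a),a)-h(\,\cdot+f(a'),a')$ has mean zero under the law of $\mu+N$ for every admissible $\mu$. It therefore vanishes, so $h$ is a function of $x_i-f(a)$. In every model of Theorem 4.5, the law of $X_i-f(a)$ given $a$ is then free of $a$. This property determines $f$ up to a constant.

*Part 3.* Part 2 applies to each slope $b$ in an open set. For $a\ne a'$, it gives $h(x,a)=h(x+b^\top(a'-a),a')$ for all $x$ and all such $b$. The shifts $b^\top(a'-a)$ fill an interval, so $h(\cdot,a')$ is constant and equal to $h(\cdot,a)$. ∎

### A.7 Proof of Theorem 5.1

Put $\tau=\varepsilon\gamma^5/(50\sqrt L)$. There are at most $dL+1$ contexts and $(d+1)^k$ sets of at most $k$ variables. By the first condition, each such set has at most $1/\gamma$ cells. By Hoeffding's inequality and a union bound, the stated sample size estimates all these cell probabilities within $\tau$, with probability at least $1-\delta$. We work on this event.

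Every marginal ratio $O^c(x_F)/O^0(x_F)$ is at most $1/\gamma$ and is estimated within $e=4\tau/\gamma^2$. Every score is therefore estimated within $5\tau/\gamma^2\le\gamma^3/10$.

*Families.* With expectations taken under $O^0$, the exact score of $F$ is

$$
\mathbb E\rho_c^2-\mathbb E\operatorname{Var}(\rho_c\mid X_F).
$$

The second term vanishes if $F$ contains the target's family. Otherwise, the union of $F$ and the family has two cells that agree on $F$, have mass at least $\gamma$ each, and have values of $\rho_c$ at least $\gamma$ apart. The second term is then at least $\gamma^3/2$. So the family scores within $\gamma^3/5$ of the empirical maximum, and every set that does not contain it falls short by at least $3\gamma^3/10$. Line 2 thus returns the family.

*Graph.* By acyclicity, distinct variables have distinct families. A variable lies in exactly one family if and only if it is a sink, and that family is its own. Deleting it leaves the families of a smaller DAG. Line 3 therefore returns $\mathcal G$.

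*Mechanisms.* Write (3) as $A\xi=b$, and let $\hat A=A+E$ be the estimated matrix. The matrix $E$ has at most $L/\gamma$ nonzero entries, each at most $e$ in absolute value. Hence $\|E\|\le e\sqrt{L/\gamma}\le\gamma/2$, and $\hat A$ has smallest singular value at least $\gamma/2$. Each nonzero entry of $E\xi$ is an average of errors under $p_i^0(\cdot\mid a)$, so $\|E\xi\|\le e\sqrt{L/\gamma}$. The least-squares solution satisfies

$$
\|\hat\xi-\xi\|=\|\hat A^{+}E\xi\|\le\frac2\gamma\,e\sqrt{L/\gamma}\le\varepsilon .
$$

The algorithm computes at most $(dL+1)(d+1)^k$ marginal tables and solves at most $d$ linear systems of size $O(L/\gamma)$. Since $n\ge1/\gamma$, this gives the stated running time. ∎
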